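# On-Line Monotone Estimation at the Rate $n^{-2/5}$: Averaged One-Bit DOME for Smooth Increasing Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The DOME algorithm of Papadaki & Powell (2003) estimates an increasing function by updating its value at one sampled point and overwriting the neighboring values that violate monotonicity. We show that the overwriting can serve as a nearly optimal smoother. We study the version in which every update is a step of fixed size, up or down, and the iterates are averaged. The domain is scalar and the observations are independent and identically distributed. In the quantile scale of the sampling distribution, the function has a Lipschitz derivative that is bounded away from zero. The noise is either bounded with mean zero, or additive with median zero and a Lipschitz density that is positive at zero. Started from a constant in the range of the function, the algorithm has expected $L^1$ error at most $n^{-2/5}$, times a power of $\log n$, after $n$ observations. Up to that factor this is the minimax rate, and it improves on the rate $n^{-1/3}$ of off-line isotonic least squares. The proof treats the jumps of the estimate as a nearly reversible particle system.

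---

Papadaki & Powell (2002) found that an adaptive dynamic programming algorithm becomes far more accurate when monotonicity of the value function is restored after every update. Papadaki & Powell (2003) isolated this device as the DOME algorithm. They established almost sure convergence for a fixed number of cells, each sampled with probability bounded below. Their argument is that the monotonicity-preserving step is eventually never used. It therefore says nothing about the regime in which the step helps, namely when most cells have not yet been visited. Their conclusions point to this regime and leave it open.

We ask how good an estimator the step produces there. The natural benchmark is isotonic least squares, which sees all the data at once. For a smooth, strictly increasing function its $L^1$ error is of order $n^{-1/3}$ (Durot 2002). One might expect a one-pass method to do worse. We prove that it can do better.

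We keep the monotonicity-preserving step of DOME unchanged and alter two other things. The increment at the sampled point is rounded to $\pm\alpha$, and the iterates are averaged as in Polyak & Juditsky (1992). Under the smoothness, noise and initialization assumptions of section 1, the choice $\alpha\approx n^{-2/5}$ gives an $L^1$ error of $n^{-2/5}$ up to logarithms. No estimator has a better worst-case order. The algorithm uses no kernel and no distances between sample points, and it need not know the sampling distribution. The bound holds for any number of cells, provided that none has probability above $\alpha$.

Structure-preserving steps have been analyzed for concave functions by Topaloglu & Powell (2003) and Powell, Ruszczyński & Topaloglu (2004). They have been analyzed for monotone value functions by Kunnumkal & Topaloglu (2008) and Jiang & Powell (2015). These papers prove almost sure convergence on a fixed finite set. We know of no earlier result showing that the DOME step leads to a minimax rate. Steps of fixed size at a single point go back to Dixon & Mood (1948).

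The rate $n^{-2/5}$ itself is classical (Stone 1982). Mukerjee (1988) and Mammen (1991) reach it with monotone estimators by combining isotonic regression with an explicit kernel smoother. The closest phenomenon to ours is that of Banerjee, Durot & Sen (2019), who beat the cube-root rate by averaging isotonic fits over disjoint subsamples. Dai, Song, Barber & Raskutti (2020) give the sharp order of the bias of such fits. These arguments rely on the explicit form of the least squares solution, which DOME lacks.

Our proof draws on interacting particle systems. With fair up and down steps, the jumps of the estimate form a two-sided version of Hammersley's process (Aldous & Diaconis 1995). Their spacings form the stick process of Suzuki & Uchiyama (1993) and Feng, Iscoe & Seppäläinen (1997). We use the entropy method of Guo, Papanicolaou & Varadhan (1988) and the time reversal of Lyons & Zheng (1988). Our replacement of squared spacings follows the idea of the second-order Boltzmann–Gibbs principle of Gonçalves & Jara (2014), in the form without a spectral gap due to Gonçalves, Jara & Simon (2017). Those two papers work in equilibrium with bounded rates. Here the rates are unbounded and degenerate, and they depend on the current error, so we prove the estimates that we need directly.

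The contribution of this paper is a nearly minimax error bound in which all smoothing across the domain comes from the monotonicity-preserving step.

Section 1 gives the definitions and section 2 states the algorithm. Section 3 contains technical results, a sketch and the proof. Section 4 concludes.

## 1 Definitions

We estimate $f:[0,1]\to[0,1]$ from observations $(S^k,W^k)$, $k=1,\dots,n$. Put
$$N=\lfloor n^{2/5}\rfloor,\qquad \alpha=1/N,\qquad T=\lfloor (n-1)/2\rfloor ,$$
and fix a constant $K\ge4$.

**Assumptions**

1. The pairs $(S^k,W^k)$ are independent and identically distributed, and $S^k$ is uniform on $[0,1]$.
2. We have $1/K\le f'\le K$, and $f'$ is $K$-Lipschitz.
3. For some function $\mu$ with $|\mu-f|\le K\alpha$, one of the following holds.
   - (a) $W^k\in[0,1]$ and $\mathbb E[W^k\mid S^k]=\mu(S^k)$.
   - (b) $W^k-\mu(S^k)$ is independent of $S^k$ and has median zero. It has a $K$-Lipschitz density whose value at zero is at least $1/K$.
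4. The initial estimate $h^0$ is a constant in $[f(0),f(1)]$ and a multiple of $\alpha$.

Case (a) allows skewed noise whose law varies arbitrarily with the point. Case (b) allows heavy tails.

The estimate $h^k$ is nondecreasing, with values in $\{0,\alpha,\dots,1\}$. Each observation is reduced to a bit $B^{k+1}\in\{-1,1\}$. In case (a), $B^{k+1}=1$ with probability $(1+W^{k+1}-h^k(S^{k+1}))/2$. The increment $\alpha B^{k+1}$ is then an unbiased rounding of the DOME increment. In case (b), $B^{k+1}$ is the sign of $W^{k+1}-h^k(S^{k+1})$.

Let $v=h^k(S^{k+1})+\alpha B^{k+1}$. If $v\notin[0,1]$ we set $h^{k+1}=h^k$. Otherwise
$$
h^{k+1}(x)=\begin{cases}h^k(x)\wedge v & x<S^{k+1}\\ v& x=S^{k+1}\\ h^k(x)\vee v& x>S^{k+1}.\end{cases}\tag{1}
$$

Let $\mathcal F_k$ be the history up to iteration $k$. Write $m(x)=\mathbb E[B^{k+1}\mid\mathcal F_k,S^{k+1}=x]$ and $e=h^k(x)-f(x)$. Let $\beta=1$ in case (a), and let $\beta$ be twice the noise density at zero in case (b). After enlarging $K$, we have $\beta\in[1/K,K]$ and
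$$
|m(x)+\beta e|\le K(e^2+\alpha),\qquad m(x)\operatorname{sign}(e)\le-|e|/K+K\alpha .\tag{2}
$$
We use assumption 3 only through (2).

A *plateau* is a maximal interval on which the estimate is constant. The *breakpoints*, magnified by $N$, are
$$X_i^k=N\inf\{x:h^k(x)\ge i\alpha\},\qquad i=1,\dots,N,$$
where $\inf\emptyset=1$. Set $X_0=0$ and $X_{N+1}=N$, and let $g_i=X_{i+1}-X_i$ be the *gaps*. If the magnified sample point falls in $(X_i,X_{i+1})$, an upward move sends $X_{i+1}$ to that point and a downward move sends $X_i$ to it. No other breakpoint moves.

Throughout, $C$ and $c$ are positive constants depending only on $K$, and $n$ is large. We write $A=\tilde O(B)$ if $|A|\le C(\log n)^CB$. For sequences, $\nabla a_i=a_{i+1}-a_i$.

## 2 Algorithm for estimating smooth monotone functions

**Averaged one-bit DOME**

**Step 1** Choose $h^0$ and set $k=0$.

**Step 2** Observe $(S^{k+1},W^{k+1})$, form the bit $B^{k+1}$, and compute $h^{k+1}$ from (1).

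**Step 3** Increase $k$ by one. If $k<n$, return to step 2.

**Step 4** Output the monotone function $\hat h=T^{-1}\sum_{k=T+1}^{2T}h^k$.

The algorithm only compares sample points. For a continuous sampling distribution, assumption 1 is therefore a choice of scale. Assumption 2 then refers to the quantile scale, and the error is integrated against the sampling distribution.

The discrete problem is included as follows. Suppose that cell $j$ has probability $p_j\le\alpha$. Attach an independent uniform number to each sampled cell and order the pairs lexicographically. Cell $j$ becomes an interval of length $p_j$. If its value $\mu_j$ is a value of $f$ on that interval, then $|\mu-f|\le K\alpha$. The mean $\hat\mu_j$ of $\hat h$ over the interval satisfies
$$\sum_jp_j|\hat\mu_j-\mu_j|\le\int|\hat h-f|+K\alpha .$$
No lower bound on $p_j$ is needed.

## 3 Rate of convergence of the algorithm

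### 3.1 Some technical results

We first recall the lower bound, which is standard (Stone 1982).

**Theorem 1** *In each of the cases (a) and (b), every estimator has expected $L^1$ error at least $cn^{-2/5}$ for some model satisfying assumptions 1–3.*

**Proof:** Let $r=\lceil n^{1/5}\rceil$ and let $\psi$ be a small smooth bump supported in $[0,1]$. Consider
$$f(x)=\tfrac14+\tfrac x2+r^{-2}\sum_{j=0}^{r-1}\theta_j\psi(rx-j),\qquad\theta_j\in\{0,1\},$$
with Bernoulli or standard Gaussian observations. Changing one $\theta_j$ moves $f$ by order $r^{-3}$ in $L^1$, and moves the law of the data by relative entropy $O(nr^{-5})$. Assouad's lemma (Tsybakov 2009) gives the bound $cr^{-2}$. *Q.E.D.*

The upper bound starts from a crude uniform estimate.

**Lemma 3.1** *With probability at least $1-2n^{-100}$, we have $|h^k(x)-f(x)|\le C\sqrt\alpha\log n$ for all $T\le k\le n$ and all $x\in[n^{-100},1-n^{-100}]$.*

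**Proof:** The reflection $x\to1-x$, $h\to1-h$ preserves the assumptions, so it suffices to bound $h^k-f$ from above. For a small constant $c_0$, put
$$\tau=c_0\alpha^2,\qquad\omega=(1-\tau)^k(f(1)-f),\qquad\phi=\exp\big((h^k-f-\omega)/\sqrt\alpha\big).$$
The slope of $f+\omega$ lies in $[0,K]$, so $\phi$ is nonincreasing on each plateau. By assumption 4, $\phi\le1$ when $k=0$.

Hold $\omega$ fixed. The expected change of $\int\phi$ in one iteration is at most
$$(e^{\sqrt\alpha}-1)\iint\Big[\frac{1+m(x)}2\phi(z)-1_{\{h^k(z)>0\}}e^{-\sqrt\alpha}\,\frac{1-m(z)}2\phi(x)\Big]dx\,dz ,$$
where the integral is over pairs $x<z$ on a common plateau. Pairs with $\phi(z)\le e^{4K}$ contribute at most $C$. For the other pairs we have $h^k(z)>0$ and $\phi(x)\ge\phi(z)$, and (2) gives $m(x),m(z)\le-\omega(z)/K-3\sqrt\alpha$. The bracket is then at most $-c(\omega(z)+\sqrt\alpha)\phi(z)$. Let $r(z)$ be the distance from $z$ to the left end of its plateau. The expected change is thus at most
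$$C-c\sqrt\alpha\int(\omega+\sqrt\alpha)\phi\,r .$$

We claim that $\alpha\int\omega\phi\le C\int(\omega+\sqrt\alpha)\phi\,r$. The function $H=\omega^2\phi/(\omega+\sqrt\alpha)$ vanishes at $1$. On plateaus it is nonincreasing, with $|H'|\le3K\omega\phi/\sqrt\alpha$. At the left end $x_0$ of each plateau it jumps up by at least $\frac12\sqrt\alpha H(x_0+)$, where we set $H(0-)=0$. The jumps add up to the total decrease, so
$$\sum_{x_0}H(x_0+)\le6K\alpha^{-1}\int\omega\phi .$$
Let $\eta=\alpha/(12K)$. The points of a plateau with $r<\eta\omega/(\omega+\sqrt\alpha)$ contribute at most $\eta H(x_0+)$ to $\int\omega\phi$. In total they contribute at most half of that integral. At all other points $\omega\phi\le(\omega+\sqrt\alpha)\phi r/\eta$. This proves the claim.

The expected change is therefore at most $C-c\alpha^{3/2}\int\omega\phi$. Updating $\omega$ adds at most $4\tau\alpha^{-1/2}\int\omega\phi$. For small $c_0$ we obtain $\mathbb E\int\phi\le1+Ck$. By Markov's inequality, $\int\phi\le n^{103}$ for all $k\le n$, with probability at least $1-n^{-100}$.

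If $h^k-f-\omega=t$ at some $x\le1-n^{-100}$, monotonicity gives $\int\phi\ge n^{-100}e^{t/\sqrt\alpha-1}$. Hence $t\le C\sqrt\alpha\log n$. Finally, $\omega\le\alpha$ for $k\ge T$. *Q.E.D.*

It is convenient for the breakpoints to have a density. Initially they all sit at the two ends of the domain. We move each one to an independent uniform point of the adjacent end interval, which has length $n^{-100}$ before magnification, and we sort them. Unless a sample falls in an end interval, this does not change any $h^k$ outside those intervals. It therefore suffices to analyze the modified process.

For that process the conclusion of lemma 3.1 fails with probability $O(n^{-99})$. From now on, pointwise bounds are asserted on the event where it holds, for $T\le k\le n$. Every quantity to which we apply such a bound is at most $n^{20}$ on all paths, so the exceptional event does not affect our expectations.

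**Centering.** Let $I$ be the set of $i$ with $(i-\frac12)\alpha\in[f(0),f(1)]$. Put $t_i=Nf^{-1}((i-\frac12)\alpha)$ on $I$, with $t_i=0$ below $I$ and $t_i=N$ above it. Let $\gamma_i=\nabla t_i$ when $i,i+1\in I$, and extend $\gamma$ to $\mathbb Z$ by constants. Then $1/K\le\gamma_i\le K$ and $|\nabla\gamma_i|\le C\alpha$. By lemma 3.1,
$$y_i:=X_i-t_i\quad\text{satisfies}\quad|y_i|\le C\sqrt N\log n .\tag{3}$$
Moreover, $|y_i|\le Nn^{-100}$ when $i$ is farther than $C\sqrt N\log n$ from $I$.

Let $d(i)$ be the distance from $i$ to the complement of $I$. Define
$$J=\{d\ge\sqrt N\},\qquad J_0=\{d\ge4\sqrt N\},\qquad J_1=J\setminus J_0 .$$
Let $\zeta_i\in[0,1]$ be a function of $d(i)$ that is $0$ for $d\le2\sqrt N$ and $1$ for $d\ge3\sqrt N$. Choose it with $|\nabla\zeta|\le CN^{-1/2}$ and $|\nabla^2\zeta|\le C\alpha$. Put
$$u_i=\zeta_iy_i,\qquad\xi_i=\nabla u_i,\qquad G_i=1+g_{i-1}+g_i+g_{i+1},\qquad q_i=g_i^2-4\gamma_ig_i+2\gamma_i^2 .$$
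On $J$, both $\xi_i$ and $\xi_{i+1}$ are $\tilde O(G_i)$. On $J_0$ we have $\xi_i=g_i-\gamma_i$. An unmarked sum runs over $J$, and $\sum_0$ runs over $J_0$.

**Averages.** For a function $V$ of the breakpoints, define
$$\mathcal LV(X^k)=N\,\mathbb E[V(X^{k+1})-V(X^k)\mid\mathcal F_k],$$
$$\overline V=\frac1{2T}\sum_{k=T}^{2T-1}\big(V(X^k)+V(X^{k+1})\big),\qquad\langle V\rangle=\mathbb E\overline V .$$
Since $T$ is of order $N^{5/2}$, telescoping gives
$$|\langle\mathcal LV\rangle|\le CN^{-3/2}\max_{T\le k\le n}\mathbb E|V(X^k)| .\tag{4}$$

**Lemma 3.2** *For $i\in J$,*
$$\mathcal LX_i=\frac{g_i^2-g_{i-1}^2}4-\frac{\alpha\beta y_i}{4\gamma_i}(g_i^2+g_{i-1}^2)+\tilde O(\alpha G_i^3).\tag{5}$$
*Furthermore, $\langle\sum G_i^3\rangle=\tilde O(N)$ and $\langle\sum_{J_1}G_i^3\rangle=\tilde O(\sqrt N)$.*

**Proof:** Let $d(i)\ge2$. On the two plateaus adjacent to breakpoint $i$, Taylor expansion and (3) give $h-f=-\alpha y_i/\gamma_i+\tilde O(\alpha G_i)$, and this is $\tilde O(N^{-1/2})$. By (2),
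$$m=\alpha\beta y_i/\gamma_i+\tilde O(\alpha G_i)=\tilde O(N^{-1/2}).$$
The breakpoint moves right by $r\in(0,g_i)$ with density $(1-m)/(2N)$, and left by $r\in(0,g_{i-1})$ with density $(1+m)/(2N)$. Integration gives (5). It also shows that $N$ times the conditional second moment of the move is $(1+o(1))(g_i^3+g_{i-1}^3)/6$.

Let $\eta_i$ be a tent function of height $1$ and half-width $\sqrt N/4$, centered in $J$. Sums in this paragraph run over its support and the adjacent indices. Put $V=\sum\eta_i^3y_i^2$ and $\kappa_i=(\eta_i^3+\eta_{i+1}^3)/2$. By (3),
$$\nabla(\eta^3y)_i=\kappa_ig_i+\tilde O(\kappa_i^{2/3}).$$
Summation by parts and the bound $y_im=\tilde O(1)$ give
$$\mathcal LV=\sum\Big[\big(-\tfrac12+\tfrac13+o(1)\big)\kappa_ig_i^3+\tilde O(\kappa_i^{2/3}g_i^2)\Big]\le-\tfrac18\sum\kappa_ig_i^3+\tilde O(\sqrt N),$$
where the last step is Young's inequality. Since $V=\tilde O(N^{3/2})$, (4) yields $\langle\sum\kappa_ig_i^3\rangle=\tilde O(\sqrt N)$. Cover $J$ by $O(\sqrt N)$ tents and $J_1$ by $O(1)$ tents. *Q.E.D.*

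Our functions may depend on a parameter $\sigma$ that takes at most $2^N$ values. Bounds are then understood to be uniform in $\sigma$. We write
$$V\approx V'\quad\text{if}\quad\mathbb E\max_\sigma\big|\overline{V-V'}\big|=\tilde O(\sqrt N).$$
A *remainder* is a term of size $\tilde O(N^{-1/2}G_i^3)$ on $J$, or of size $\tilde O(G_i^3)$ on $J_1$. By lemma 3.2, a sum of remainders is $\approx0$. In particular, terms of size $\tilde O(G_i^3)$ may be summed over either $J$ or $J_0$.

The next lemma says that each breakpoint is nearly uniform between its neighbors. Let
$$D=N^{-1/2}\log n+N\Big\langle\int(h-f)^2\Big\rangle .$$
Lemma 3.1 gives $D=\tilde O(1)$. Let $s_j=X_{j+1}-X_{j-1}$.

**Lemma 3.3** *For $j=1,\dots,N$, let $V_j^\sigma$ be a bounded function whose integral over $X_j\in(X_{j-1},X_{j+1})$ is zero. Suppose that everywhere $|V_j^\sigma|\le s_jv_j$, where $v_j$ is bounded and depends on neither $X_j$ nor $\sigma$. Put $V=\sum_jV_j^\sigma$ and $\Gamma=\sum_js_jv_j^2$. Then*
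$$\mathbb E\max_\sigma|\overline V|\le C\sqrt{D\langle\Gamma\rangle}.$$

**Proof:** Let $P$ be the law of $(X^T,\dots,X^{2T})$. Let $Q$ be its law when the bits are fair and $X^T$ is uniform on the simplex of ordered vectors. Under $Q$, breakpoint $j$ moves to each point of $(X_{j-1},X_{j+1})$ with density $1/(2N)$. This kernel is symmetric, so $Q$ is invariant under time reversal.

We first bound the relative entropy $\mathcal H$ of $P$ with respect to $Q$. The coordinates of $X^T$ are $N$ points chosen among at most $2n$ independent points, namely the initial breakpoints and the samples. Each of these has density at most $n^{100}$ before magnification. Summing over the choices shows that $X^T$ has density at most $n^{102N}$ relative to the uniform law. Each later step adds relative entropy at most
$$\mathbb E\int m^2\le C\,\mathbb E\int(h^k-f)^2+C\alpha^2 .$$
Hence $(N/T)(\mathcal H+N+1)\le CD$.

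If $X'$ differs from $X$ in coordinate $j$ only, put $\Lambda(X,X')=(V_j^\sigma(X)-V_j^\sigma(X'))/s_j$. Put $\Lambda(X,X)=0$. This function is antisymmetric. For $\Lambda_k=\Lambda(X^k,X^{k+1})$ we have
$$\mathbb E_Q[\Lambda_k\mid X^k]=\frac{V(X^k)}{2N},\qquad\mathbb E_Q[\max_\sigma\Lambda_k^2\mid X^k]\le\frac{2\Gamma(X^k)}N .$$
The second bound holds under $P$ with an extra factor $2$.

For real $\lambda$, define
$$Z=\sum_{k=T}^{2T-1}\Big[-\lambda\Lambda_k-\frac{\lambda^2\Lambda_k^2}2+\frac{\lambda V(X^k)}{2N}-\frac{\lambda^2\Gamma(X^k)}N\Big].$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E_Qe^Z\le1$. The same is true of $Z^*$, the same expression evaluated on the reversed path. We now use the entropy inequality $\mathbb E_PY\le\mathcal H+\log\mathbb E_Qe^Y$. It shows that the maximum of $Z$ over $\sigma$ and the sign of $\lambda$ has $P$-expectation at most $\mathcal H+N+1$. The same holds for $Z^*$.

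In $Z+Z^*$ the terms linear in $\Lambda_k$ cancel:
$$Z+Z^*=\frac TN\big(\lambda\overline V-2\lambda^2\overline\Gamma\big)-\lambda^2\sum_k\Lambda_k^2 .$$
Thus $|\lambda|\,\mathbb E\max_\sigma|\overline V|\le CD+C\lambda^2\langle\Gamma\rangle$. Optimize over $|\lambda|$. *Q.E.D.*

Call a sequence *left-dependent* if its $i$th term depends only on $\sigma$ and on the $X_j$ with $j\le i$.

**Lemma 3.4** *Let $c_i=\tilde O(1)$ and $F_i=\tilde O(\sqrt N)$ be left-dependent, and bounded by $n^5$ on all paths. Then*
$$\textstyle\sum_0c_iq_i\approx2\sum_0c_i\xi_i\xi_{i+1},\tag{6}$$
$$\mathbb E\max_\sigma\Big|\overline{\textstyle\sum\nabla F_i\,\xi_{i+1}}\Big|\le C\Big(D\Big\langle\sum\max_\sigma F_i^2\,(g_i+g_{i+1})\Big\rangle\Big)^{1/2}+\tilde O(\sqrt N).\tag{7}$$

**Proof:** When $X_{i+1}$ is uniform between its neighbors, both $g_i^2-2g_ig_{i+1}$ and $g_{i+1}-g_i$ have mean zero. On $J_0$,
$$q_i-2\xi_i\xi_{i+1}=g_i^2-2g_ig_{i+1}+2\gamma_i(g_{i+1}-g_i)+O(\alpha G_i).$$
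Multiply by $c_i$ and apply lemma 3.3 with $v_{i+1}=C(1+s_{i+1})\max_\sigma|c_i|$. Since $\langle\Gamma\rangle=\tilde O(N)$ and $D=\tilde O(1)$, we get (6).

For (7), note that $\sum\nabla F_i\,\xi_{i+1}=-\sum F_i\nabla\xi_i$ and
$$\nabla\xi_i=\zeta_{i+1}(g_{i+1}-g_i)+\tilde O\big(\alpha+N^{-1/2}G_i1_{J_1}(i)\big).$$
The error term times $F_i$ is a remainder. Apply lemma 3.3 to $V_{i+1}=\zeta_{i+1}F_i(g_{i+1}-g_i)$. *Q.E.D.*

### 3.2 Sketch of the proof

The following heuristic explains the result and is not used in the proof. If the gaps are locally exponential, the mean of $g_i^2$ is twice the square of the mean of $g_i$. Setting the drift (5) to zero then gives $\beta(h-f)=\alpha h''/(h')^2$. This is the Euler–Lagrange equation of
$$\frac\beta2\int(h-f)^2-\alpha\int\log h' .$$
So the monotonicity-preserving step should act like a logarithmic barrier, and smooth with bandwidth $\sqrt\alpha$. The bias should be of order $\alpha$, and the variance of the average of order $1/(n\sqrt\alpha)$. These balance at $\alpha=n^{-2/5}$.

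The proof has four steps.

**Step 1** Lemma 3.3 shows that a small error forces local equilibrium. Conversely, local equilibrium forces a small error. Proposition 1 combines the two and improves the mean squared error from $\tilde O(\alpha)$ to $\tilde O(\alpha^{3/2})$.

**Step 2** Lemma 3.5 uses this gain to replace $g_i^2$ by a linear function of $g_i$.

**Step 3** Proposition 2 inverts the resulting linear equation and bounds the averaged breakpoints.

**Step 4** Theorem 2 passes from averaged breakpoints to averaged function values.

### 3.3 Proof of the rate

Set $\ell=\sqrt N/(\log n)^2$ and $\varepsilon=1/\ell$.

**Proposition 1** *Let $U=\alpha\langle\sum u_i^2(1+g_i^2+g_{i-1}^2)\rangle$. Then $U=\tilde O(\sqrt N)$ and $D=\tilde O(N^{-1/2})$.*

**Proof:** On plateau $i\in J_0$ we have $|h-f|\le C\alpha(|u_i|+G_i)$. The other plateaus have total length $\tilde O(\sqrt\alpha)$ before magnification, and lemma 3.1 applies to them. Hence
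$$D\le C\alpha U+\tilde O(N^{-1/2}).\tag{8}$$
The constant multiplying $U$ contains no logarithm. It remains to bound $U$.

*Moving averages.* Define the left-dependent sequences
$$w_i=\varepsilon\sum_{j<i}(1-\varepsilon)^{i-1-j}u_j,\qquad L_i=\nabla w_i=\varepsilon(u_i-w_i),\qquad\rho_i=\gamma_i+L_i .$$
Then $\nabla L_i=\varepsilon(\xi_i-L_i)$, and $|L_i|\le C(\log n)^3$ by (3). We have $(1-\varepsilon)^{\sqrt N}\le e^{-(\log n)^2}$. Therefore $w$ and $L$ are $O(n^{-100})$ at the ends of $J$. Since $L$ is a moving average of $\xi$ and gaps are nonnegative, the same estimate gives $L_i\ge-\gamma_i-o(1)$ on $J_0$.

Let $p(\gamma,L)$ be smooth, with $p$ and its first derivatives polynomially bounded. Write $p_i=p(\gamma_i,L_i)$. Then
$$\textstyle\sum_0p_ig_i\approx\sum_0p_ig_{i+1}\approx\sum_0p_i\rho_i .\tag{9}$$
Indeed, the increment of $\ell\int_0^{L_i}p(\gamma_i,z)\,dz$ is $p_i(\xi_i-L_i)$ plus a remainder, and the increments telescope. The version with $g_{i+1}$ follows from $\nabla p_i=\tilde O(\varepsilon G_i)$.

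*A Lyapunov function.* Let $\Phi=\sum u_iw_i$, and let $w^*$ be the moving average of $u$ taken from the right. The function $\Phi$ is affine in each breakpoint, and only one breakpoint moves at a time. Thus
$$\mathcal L\Phi=\sum(w_i+w_i^*)\zeta_i\,\mathcal LX_i .$$
Since $\Phi=\tilde O(N^2)$, (4) gives $\langle\mathcal L\Phi\rangle=\tilde O(\sqrt N)$. Put $U'=\alpha\langle\sum u_i^2(g_i^2+g_{i-1}^2)\rangle$. We will show that
$$\Big\langle\sum w_i\zeta_i\,\mathcal LX_i\Big\rangle\le-cU'+o(1)U+\tilde O(\sqrt N).\tag{10}$$
By reflection, the same bound holds with $w^*$.

Insert (5) and sum its first term by parts. The coefficient $\nabla(\zeta w)_i$ equals $L_i$ on $J_0$ and is $\tilde O(1)$ on $J_1$. In the second term, use $2w_iu_i\ge u_i^2-\ell^2L_i^2$. Also replace $L_i^2g_{i-1}^2$ by $L_{i-1}^2g_{i-1}^2$, which costs a remainder. The left side of (10) is then at most
$$-cU'-\tfrac14\big\langle\textstyle\sum_0b(L_i)g_i^2\big\rangle+\tilde O(\sqrt N),\qquad b(L)=L-\delta L^2,\quad\delta=K^2\alpha\ell^2 .\tag{11}$$
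Note that $\delta=K^2(\log n)^{-4}$, so $\delta|L_i|=o(1)$.

*The sum in (11) is almost nonnegative.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-2K,2K]$ and supported in $[-3K,3K]$. Write $b_1=b\chi$ and $b_2=b-b_1$.

On $J_0$ we have $b_2(L_i)\ge0$. By $g^2\ge2\rho g-\rho^2$ and (9),
$$\big\langle\textstyle\sum_0b_2(L_i)g_i^2\big\rangle\ge\big\langle\sum_0b_2(L_i)\rho_i^2\big\rangle-\tilde O(\sqrt N).$$

For $b_1$, put $F_i=\ell\int_0^{L_i}b_1$. Then $\nabla F_i=b_1(L_i)(\xi_i-L_i)+\tilde O(\varepsilon G_i^2)$. By (9),
$$\textstyle\sum_0b_1(L_i)\xi_i\xi_{i+1}\approx\sum\nabla F_i\,\xi_{i+1}+\sum_0b_1(L_i)L_i^2 .$$
Write $g_i^2=q_i+4\gamma_ig_i-2\gamma_i^2$ and use (6) and (9). Since $2L_i^2+4\gamma_i\rho_i-2\gamma_i^2=2\rho_i^2$, we obtain
$$\textstyle\sum_0b_1(L_i)g_i^2\approx2\sum_0b_1(L_i)\rho_i^2+2\sum\nabla F_i\,\xi_{i+1}.$$

Let $Y=\langle\sum_0L_i^2\rangle$. We have $|F_i|\le C\ell\min(|L_i|,1)$. Applying (9) to $p_i=(F_i/\ell)^2$ gives
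$$\big\langle\textstyle\sum F_i^2(g_i+g_{i+1})\big\rangle\le C\ell^2\big(Y+\tilde O(\sqrt N)\big).$$
Now (7), (8) and $\alpha\ell^2=o(1)$ imply
$$2\big|\big\langle\textstyle\sum\nabla F_i\,\xi_{i+1}\big\rangle\big|\le Y/K+C\ell^2D+\tilde O(\sqrt N)\le Y/K+o(1)U+\tilde O(\sqrt N).$$

Summation by parts gives $\sum\gamma_i^2L_i=\tilde O(\sqrt N)$, so we may subtract $2\sum_0\gamma_i^2L_i$ freely. On $J_0$ we have, dropping the index,
$$(b+b_1)(L)\rho^2-2\gamma^2L\ge\gamma L^2\ge L^2/K .$$
To see this for $L\le2K$, note that the left side equals $2L^2(2\gamma+L-\delta\rho^2)$ and that $L\ge-\gamma-o(1)$. For $L>2K$ we have $b\ge L/2$, $b_1\ge0$ and $\rho\ge3\gamma$. The left side is then at least $L\rho^2/4\ge\gamma L^2$.

Adding these estimates, the terms $Y/K$ cancel and
$$\big\langle\textstyle\sum_0b(L_i)g_i^2\big\rangle\ge-o(1)U-\tilde O(\sqrt N).$$
This proves (10). Hence $U'\le o(1)U+\tilde O(\sqrt N)$.

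*Closing the estimate.* Telescoping $u_i^3$ gives $\sum u_i^2\xi_i=-\sum(u_i\xi_i^2+\xi_i^3/3)$. After multiplication by $\alpha$, this is a sum of remainders. Therefore
$$\alpha\sum u_i^2\gamma_i\approx\alpha\sum u_i^2g_i\le\frac\alpha2\sum u_i^2(\gamma_i+g_i^2/\gamma_i).$$
It follows that $U\le CU'+\tilde O(\sqrt N)\le o(1)U+\tilde O(\sqrt N)$. So $U=\tilde O(\sqrt N)$, and (8) bounds $D$. *Q.E.D.*

From now on, sums of terms of size $\tilde O(\alpha u_i^2)$ are also $\approx0$. Let $\tilde w_i$ be defined like $w_i$, with $|u_j|$ in place of $u_j$. For $F$ as in lemma 3.4, we claim that
$$F_i=\tilde O(|u_i|+\tilde w_i)\quad\Longrightarrow\quad\sum\nabla F_i\,\xi_{i+1}\approx0 .\tag{12}$$
By (7) and the bound on $D$, it suffices to show that
$$\Big\langle\sum(u_i^2+\tilde w_i^2)(g_i+g_{i+1})\Big\rangle=\tilde O(N^{3/2}).$$
For $u_i^2$, use proposition 1 and $u_i^2\le2u_{i+1}^2+2\xi_i^2$. For $\tilde w_i^2$, use Jensen's inequality and exchange the two sums. Each $u_j^2$ then has coefficient $\tilde O(1)$, because by (3) any $\lceil\ell\rceil$ consecutive gaps in $J$ have total length $\tilde O(\sqrt N)$. This proves (12).

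**Lemma 3.5** *Let $c_i(u)$ be deterministic Lipschitz functions, possibly depending on $\sigma$ and bounded by $n$ for $|u|\le N$. Suppose that, for $u$ in the range given by (3), $c_i(u)=\tilde O(1)$ and $|c_i'(u)|+|c_{i+1}(u)-c_i(u)|=\tilde O(N^{-1/2})$. Then*
$$\textstyle\sum c_i(u_i)\xi_i\xi_{i+1}\approx0\qquad\text{and}\qquad\sum_0c_i(u_i)q_i\approx0 .$$

**Proof:** Let $R_i(u)=\int_0^uc_i$. Starting from zero at the left end of $J$, define the left-dependent sequence
$$F_{i+1}=(1-\varepsilon)F_i+R_{i+1}(u_{i+1})-R_{i+1}(u_i).$$
The difference $Z_i=F_i-R_i(u_i)$ satisfies $Z_{i+1}=(1-\varepsilon)Z_i+\tilde O(\varepsilon|u_i|)$. Hence $F_i=\tilde O(|u_i|+\tilde w_i)$. Also
$$\nabla F_i=c_i(u_i)\xi_i-\varepsilon F_i+\tilde O(\varepsilon G_i^2).$$
By (12) and summation by parts,
$$\sum c_i(u_i)\xi_i\xi_{i+1}\approx\varepsilon\sum F_i\xi_{i+1}=-\varepsilon\sum\nabla F_i\,u_{i+2}\approx-\varepsilon\sum c_i(u_i)u_i\xi_i .$$
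The last step uses $\sum|F_iu_{i+2}|=\tilde O(\sum u_i^2)$.

The increment of $\int_0^{u_i}zc_i(z)\,dz$ is $c_i(u_i)u_i\xi_i+\tilde O(G_i^2+\varepsilon u_{i+1}^2)$, and these increments sum to zero. This proves the first statement. The second follows from (6). *Q.E.D.*

**Proposition 2** $\mathbb E\sum|\overline{u_i}|=\tilde O(N)$.

**Proof:** On $\ell^2(\mathbb Z)$, define the symmetric positive definite operator
$$(Aa)_i=\beta\gamma_ia_i-N(\gamma_i\nabla a_i-\gamma_{i-1}\nabla a_{i-1}).$$
For $\sigma\in\{-1,1\}^J$, extended by zero, let $a=A^{-1}\sigma$. The maximum principle gives $|a_i|\le C$, and the equation then gives $|\nabla(\gamma\nabla a)|\le C\alpha$. Summing $\nabla a$ over $\lceil\sqrt N\rceil$ consecutive indices shows that $|\nabla a|\le CN^{-1/2}$. It follows that $|\nabla^2a|\le C\alpha$.

Let $V=\sum a_iu_i$. By (5) and summation by parts,
$$\sqrt N\,\mathcal LV\approx-\sqrt N\sum\Big[\frac{\nabla(a\zeta)_i}4+\frac{\alpha\beta a_iu_i}{2\gamma_i}\Big]g_i^2 .$$
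The bracket is $\tilde O(N^{-1/2})$. Substitute $g_i^2=q_i+4\gamma_i(g_i-\gamma_i)+2\gamma_i^2$ and treat the three parts in turn.

- The part with $q_i$ is $\approx0$. This is lemma 3.5 with $c_i(u)=\sqrt N\big(\nabla a_i/4+\alpha\beta a_iu/(2\gamma_i)\big)$.
- The second part is $\approx-\sqrt N\sum\gamma_i\nabla a_i\,\xi_i-2\beta N^{-1/2}\sum a_iu_i\xi_i$. Its last term is $\approx0$, by $2u_i\xi_i=\nabla(u^2)_i-\xi_i^2$ and summation by parts.
- The third part is $-\beta N^{-1/2}\sum\gamma_ia_iu_i+O(\sqrt N)$, because $\sum\gamma_i^2\nabla(a\zeta)_i=O(1)$.

Together these give
$$\sqrt N\,\mathcal LV\approx-N^{-1/2}\sum(Aa)_iu_i=-N^{-1/2}\sum\sigma_iu_i .$$
It remains to show that $\mathbb E\max_\sigma|\overline{\mathcal LV}|=\tilde O(1)$.

Let $\Delta_i^k$ be the change in $u_i$ from iteration $k$ to $k+1$. Let $M_i$ be the sum of $\Delta_i^k-\mathbb E[\Delta_i^k\mid\mathcal F_k]$ over $T\le k\le2T$, with weight $\frac12$ on the first and last terms. Since $V=\tilde O(N^{3/2})$, telescoping gives
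$$\overline{\mathcal LV}=\tilde O(1)-\frac NT\sum a_iM_i .$$

Let $z^j$ be the $j$th column of $A^{-1}$. In the norm of $\ell^2(\mathbb Z)$,
$$z^j_j=z^j\cdot Az^j\ge c\big(\|z^j\|^2+N\|\nabla z^j\|^2\big)\ge c\sqrt N(z_j^j)^2 .$$
Hence $z_j^j\le CN^{-1/2}$ and $\|z^j\|^2\le CN^{-1/2}$. Only one coordinate moves at a time, and $A^{-1}$ is symmetric. So lemma 3.2 gives
$$\sum_j\mathbb E(z^j\cdot M)^2\le CN^{-1/2}\sum_{k=T}^{2T}\sum_i\mathbb E(\Delta_i^k)^2=\tilde O(N^{-1/2}T).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\max_\sigma\Big|\sum a_iM_i\Big|\le\sum_{j\in J}\mathbb E|z^j\cdot M|=\tilde O(N^{1/4}T^{1/2})=\tilde O(T/N).$$
*Q.E.D.*

**Theorem 2** *Under assumptions 1–4 there is a constant $C$, depending only on $K$, such that for all $n\ge C$ the averaged one-bit DOME algorithm satisfies*
$$\mathbb E\int_0^1|\hat h-f|\le Cn^{-2/5}(\log n)^C .$$
*Its iterates satisfy $T^{-1}\sum_{k=T+1}^{2T}\mathbb E\int_0^1(h^k-f)^2\le C\alpha^{3/2}(\log n)^C$.*

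**Proof:** The second statement is the bound on $D$ in proposition 1. For the first, $\hat h$ differs from $\overline h$ by at most $1/T$, so we work with $\overline h$.

Let $\sigma$ range over the $2^N$ functions that are constant and equal to $\pm1$ on each interval $(j-1,j)$, $j=1,\dots,N$, and zero elsewhere. Since $\overline h$ and $f$ are monotone with values in $[0,1]$,
$$\int_0^1|\overline h-f|\le2\alpha+\max_\sigma\int_0^1\sigma(Nx)\big(\overline h(x)-f(x)\big)dx .$$
Almost everywhere, $h(x)=\alpha\sum_{i=1}^N1_{\{X_i\le Nx\}}$, and $f(x)$ is within $\alpha$ of the same sum with $t_i$ in place of $X_i$. By (3) and the sentence after it, $\sum_{i=1}^N|y_i-u_i|=\tilde O(N)$. Therefore
$$\int_0^1\sigma(Nx)\big(h(x)-f(x)\big)dx=-\alpha^2\sum\int_{t_i}^{t_i+u_i}\sigma+\tilde O(\alpha).\tag{13}$$

Let $a$ be the convolution of $\sigma$ with $e^{-|y|/\sqrt N}/(2\sqrt N)$, and let $p=\sqrt Na'$. Then $a-Na''=\sigma$, $|a|\le1$, $|p|\le1$ and $|p'|\le2N^{-1/2}$. With $\pi_i=p(t_i+u_i)-p(t_i)$,
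$$\int_{t_i}^{t_i+u_i}\sigma=a(t_i)u_i+O(N^{-1/2}u_i^2)-\sqrt N\,\pi_i .$$
By propositions 2 and 1, the first two terms contribute $\tilde O(\alpha)$ to the expected maximum of the time average of (13). It remains to prove that $\sum\pi_i\approx0$.

Put $Y_i=\int_{t_i}^{t_i+u_i}p$. This sequence is left-dependent, with $|Y_i|\le|u_i|$ and
$$\nabla Y_i=p(t_i+u_i)\xi_i+\gamma_i\pi_i+\tilde O(\varepsilon G_i^2).$$
Apply (12) to $F_i=Y_i/\gamma_i^2$, and lemma 3.5 to $c_i(u)=p(t_i+u)/\gamma_i^2$. Subtracting gives $\sum\pi_i\xi_{i+1}/\gamma_i\approx0$. Since $\nabla(\pi/\gamma)_i=\tilde O(\varepsilon G_i)$, we also have $\sum\pi_i\xi_i/\gamma_i\approx0$.

On the other hand, telescoping $Y_i/\gamma_i$ gives
$$\sum\Big[\big(p(t_i)+\pi_i\big)\frac{\xi_i}{\gamma_i}+\pi_i\Big]\approx0 .$$
Consequently
$$\sum\pi_i\approx-\sum\frac{p(t_i)}{\gamma_i}\xi_i=\sum u_{i+1}\nabla\Big(\frac{p(t)}\gamma\Big)_i .$$
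The coefficients in the last sum do not change with time and are $O(N^{-1/2})$. Its time average is thus at most $CN^{-1/2}\sum|\overline{u_i}|$ in absolute value. Proposition 2 completes the proof. *Q.E.D.*

## 4 Conclusions

For smooth, strictly increasing functions of one variable, the averaged one-bit DOME algorithm attains the minimax $L^1$ rate up to logarithms. It does so even when almost every cell is never sampled. In this regime the monotonicity-preserving step is the only link between different points, and it supplies the smoothing that off-line methods obtain from a kernel.

The proof needs steps of a fixed size, because the comparison process is then reversible. It does not cover the unrounded increments of the original algorithm, multidimensional domains, or the dependent observations of dynamic programming. We have not tried to remove the logarithms. The description by a logarithmic barrier in section 3.2 remains a heuristic, and proving it would identify the leading term of the bias.
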